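# Gambling in contests with unequal initial laws: equilibrium is generically unique only for equally spaced prizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Seel–Strack contest each agent stops a privately observed Brownian motion, absorbed at zero, and prizes are awarded by rank. Feng and Hobson showed that two agents whose starting values are independent draws from one law have a unique symmetric equilibrium. We consider $n$ agents whose independent starting values have arbitrary laws on $(0,\infty)$, and any ordered prizes that are not all equal. We show that equilibria exist and characterise them.

The main result is a dichotomy, in which "generic" refers to Baire category in the weak topology. If the prizes are equally spaced, as they always are for two agents, then a generic profile of initial laws has exactly one equilibrium. For every other prize schedule, including winner-takes-all with three or more agents, a generic profile has continuum many equilibria. In the second case there is also, for every $N$, an open dense set of profiles with at least $N$ equilibria, and there is a nonempty open set of profiles for which an agent's expected prize depends on the equilibrium.

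## 1. Introduction

In the contest of Seel and Strack (2013), each agent watches her own Brownian motion, absorbed at zero, and decides when to stop it. Prizes depend only on the ranking of the stopped values. The model describes gamblers or fund managers who are paid for relative performance and who choose risk rather than effort. Its predictions, and the theory of prize design built on it by Nutz and Zhang (2022), rest on uniqueness of the equilibrium law.

Feng and Hobson (2016) made the starting values random and private. For two agents with a common initial law they proved that there is exactly one symmetric equilibrium. Its distribution function is concave, and is affine wherever the convex order constraint is slack. Most contests have more than two entrants, and the entrants are not alike. It is therefore natural to ask whether uniqueness belongs to the model or only to this special case.

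We answer this question for generic initial laws on $(0,\infty)$, for every number of agents and every ordered prize schedule. The answer depends only on the prizes. If they are equally spaced, then the equilibrium is generically unique (Theorem 3.2). If they are not, then generically there are continuum many equilibria (Theorem 3.3). In particular, uniqueness fails in the winner-takes-all contest as soon as there are three agents. The failure survives small perturbations of the initial laws, occurs arbitrarily close to every symmetric contest, and can change the probabilities of winning.

The mechanism is as follows. An agent's starting value acts as a budget, and the slope of her value function is the shadow price of that budget. At given prices the agents play an all-pay auction with private costs. Uniqueness is then a question about how expenditure responds to prices. We linearise this response and find that suitably placed binding constraints act on it by reflections which preserve an indefinite quadratic form. When the prizes are not equally spaced, the form is not quite conserved between constraints. A long sequence of reflections amplifies the discrepancy until one budget responds to its price in the wrong direction. This gives two equilibria, which can be planted at a small scale inside any contest.

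The construction is perturbative, and we give no lower bound on the distance between the equilibria. The continuum arises from repeating the construction at scales that accumulate at zero. Any finite number of equilibria is already attained by finitely supported laws.

The static form of the contest, in which agents choose fair lotteries, goes back to Bell and Cover (1980). Wagman and Conitzer (2012) studied it with equal budgets and with private budgets. General prizes with a common starting value are treated by Fang and Noe (2016) and Nutz and Zhang (2022). Unequal but publicly known budgets are studied by Alpern and Howard (2017) and Liu et al. (2024), and by Dulleck, Frijters and Podczeck (2006), who give an example of non-uniqueness with several prizes. Paarporn et al. (2021) solve a two-agent game in which one budget is private and takes two values. They use the link with private-cost all-pay auctions, as analysed by Siegel (2014), and so do we. We know of no earlier result on generic uniqueness or generic multiplicity for these games.

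Several tools are borrowed. The existence proof uses the idea of payoff security from Reny (1999). The uniqueness proof combines the structure of zero-sum polymatrix games (Cai et al., 2016) with the argument of Kenderov (1975) for monotone operators. A response in the wrong direction is the negative principal minor of complementarity theory (Cottle, Pang and Stone, 1992). The reflections are those in the topograph of Conway (1997).

Section 2 sets out the model and Section 3 states the results. Section 4 proves existence and the characterisation, and Section 5 contains a regularity lemma. Section 6 treats equally spaced prizes. Section 7 analyses an auxiliary auction, and Section 8 uses it to prove multiplicity.

## 2. The model

There are $n\ge2$ agents. Agent $i$ privately observes a Brownian motion $X^i$, absorbed at zero, with $X^i_0\sim\mu_i$. The processes, including their starting values, are independent. Each $\mu_i$ belongs to the set $\mathcal P$ of probability measures on $(0,\infty)$. We impose no moment condition, but unlike Feng and Hobson we exclude atoms at zero. With the weak topology, $\mathcal P^n$ is a Polish space. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal P^n$.

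Each agent chooses a stopping time, which she may randomise privately. The agent with the $k$th highest stopped value receives $R_k$, and ties are broken uniformly at random. We normalise the prizes so that
$$1=R_1\ge R_2\ge\dots\ge R_n=0 .$$
They are *equally spaced* if $R_k=(n-k)/(n-1)$ for all $k$.

For a finite measure $\chi$ on $[0,\infty)$, write $|\chi|$ for its mass, $\bar\chi=|\chi|^{-1}\int x\,\chi(dx)$ for its mean, and
$$F_\chi(x)=\chi([0,x]),\qquad P_\chi(x)=\int(x-y)^+\chi(dy).$$
A *plan* is a probability kernel $K(y,dx)$ from $(0,\infty)$ to $[0,\infty)$ such that $K(y,\cdot)$ has mean at most $y$. If $\chi$ is carried by $(0,\infty)$ and $|\nu|=|\chi|$, then the following are equivalent:

1. $\nu$ can be obtained by stopping the process started from $\chi$;
2. $\nu=\int K(y,\cdot)\chi(dy)$ for some plan $K$;
3. $P_\nu\ge P_\chi$.

Optional stopping gives $1\Rightarrow2$, and Jensen's inequality gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is the theorem of Rost (1971) for Brownian motion killed at zero, whose Green function is $2x-2(x-y)^+$; compare Lemma 2.1 of Feng and Hobson (2016).

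We call such a measure $\nu$ *admissible* and write $\nu\in\mathcal A(\chi)$. The set $\mathcal A(\chi)$ is convex and weakly closed. It is compact because
$$\nu([x,\infty))\le\int\min(1,y/x)\,\chi(dy).\tag{2.1}$$

An *equilibrium* is a profile $\nu\in\prod_i\mathcal A(\mu_i)$ in which each $\nu_i$ maximises the expected prize of agent $i$. Thus equilibria are identified with their target laws, not with stopping rules. The set of equilibria is denoted by $\mathcal E(\mu)$.

For $q\in[0,1]^n$, let $g_i(q)$ be the expected prize of agent $i$ if she beats each rival $j$ independently with probability $q_j$. This function does not depend on $q_i$, and is affine and nondecreasing in each other coordinate. Given $\nu$, put
$$G_i(x)=g_i\big(F_{\nu_1}(x),\dots,F_{\nu_n}(x)\big).$$
This is the expected prize from stopping at $x$ if all ties are won. Let $\phi_i$ be the least concave majorant of $G_i$ on $[0,\infty)$. Both functions are nondecreasing and tend to $1$ at infinity.

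## 3. Main results and examples

**Theorem 3.1.** *For every $\mu\in\mathcal P^n$, the set $\mathcal E(\mu)$ is nonempty and compact. An admissible profile $\nu$ is an equilibrium if and only if, for every $i$:*

*(i) the expected prize of agent $i$ equals $\int G_i\,d\nu_i$;*

*(ii) $G_i=\phi_i$ on the support of $\nu_i$;*

*(iii) $\phi_i$ is affine on every open interval on which $P_{\nu_i}>P_{\mu_i}$.*

*In equilibrium, $\phi_i(y)$ is the expected prize of agent $i$ given $X_0^i=y$, for $\mu_i$-almost every $y$.*

Condition (i) says that ties do not affect prizes. Conditions (ii) and (iii) correspond to the concavity and linearity conditions of Feng and Hobson. We call two equilibria *payoff-distinct* if, for some $i$, their functions $\phi_i$ differ on a set of positive $\mu_i$-measure.

**Theorem 3.2.** *Suppose that the prizes are equally spaced. Then $\mathcal E(\mu)$ is convex for every $\mu$, and is a singleton for generic $\mu$.*

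**Theorem 3.3.** *Suppose that the prizes are not equally spaced, so that $n\ge3$.*

*(i) For every $N$, there is an open dense set of profiles $\mu$ with at least $N$ pairwise payoff-distinct equilibria.*

*(ii) A generic $\mu$ has continuum many pairwise payoff-distinct equilibria.*

*(iii) There is a nonempty open set of profiles $\mu$, each of which has two equilibria that give some agent different expected prizes.*

**Example 3.1.** The word "generic" cannot be removed from Theorem 3.2. Let $n=2$, let $\mu_1=\delta_{1/2}$, and let $\mu_2=\nu_2$ be uniform on $(0,2)$. Let $\nu_1$ be any law on $[0,2]$ with mean $1/2$ whose distribution function is concave on $[0,\infty)$. Then $\phi_1=G_1=\min(x/2,1)$ and $\phi_2=G_2=F_{\nu_1}$. By Theorem 3.1, every such pair is an equilibrium.

**Example 3.2 (Winner-takes-all).** Let $n\ge3$ and $R=(1,0,\dots,0)$. Finitely supported laws are dense in $\mathcal P$, and so are laws with smooth densities. Hence every neighbourhood of $(\delta_1,\dots,\delta_1)$, the original Seel–Strack contest, contains profiles of each kind with at least $N$ equilibria. By part (iii) of Theorem 3.3, there are also profiles of each kind that do not determine the probabilities of winning.

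## 4. Existence and characterisation

For $\sigma>0$, the *$\sigma$-contest* ranks the stopped values after adding independent noises, uniform on $[0,\sigma]$. Let $G_i^\sigma(x)$ be the expected prize from stopping at $x$. It is continuous and nondecreasing, and we write $\phi_i^\sigma$ for its least concave majorant. The value $\sigma=0$ refers to the original contest, with $G_i^0=G_i$.

**Lemma 4.1.** *Fix $\sigma\ge0$ and arbitrary laws for the rivals of agent $i$. For a finite measure $\chi$ on $(0,\infty)$, the supremum of her expected prize over $\mathcal A(\chi)$ is $\int\phi_i^\sigma d\chi$. Consequently, an admissible profile is an equilibrium of the $\sigma$-contest if and only if*
$$\sum_i\int\phi_i^\sigma\,d\mu_i=\sum_kR_k.\tag{4.1}$$

*Proof.* Write $G$ and $\phi$ for the two functions. Stopping at $x$ yields at most $\phi(x)$, so Jensen's inequality gives the upper bound.

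Since $G$ is bounded, nondecreasing and right-continuous, the set $\{G=\phi\}$ is closed, contains $0$ and is unbounded. The function $\phi$ is affine on each complementary interval. Stopping on first entry to this set gives a value $X$ with mean $y$ and $\mathbb E\,G(X)=\phi(y)$, where $y$ is the starting value. This settles the case $\sigma>0$.

For $\sigma=0$, replace $X$ by $BX+\delta yU$. Here $B$ is Bernoulli with mean $1-\delta$, $U$ is uniform on $[0,1]$, and $X,B,U$ are independent. The new variable has mean at most $y$ and no atoms, and it yields at least $(1-\delta)\phi(y)$. Let $\delta\downarrow0$.

Finally, the expected prizes always sum to $\sum_kR_k$, which gives (4.1). ∎

A *best response for $y$* is a law with mean at most $y$ that yields $\phi_i^\sigma(y)$. A plan is optimal for $\chi$ exactly when it is a best response for $\chi$-almost every $y$.

**Lemma 4.2.** *Let $\mu^m\to\mu$ in $\mathcal P^n$ and $\sigma_m\to0$, with $\sigma_m\ge0$. Let $\nu^m$ be an equilibrium of the $\sigma_m$-contest with initial laws $\mu^m$. Then $(\nu^m)$ is tight. If $\nu^m\to\nu$, then $\nu\in\mathcal E(\mu)$, and the associated concave majorants $\phi_i^m$ converge to $\phi_i$ locally uniformly on $(0,\infty)$.*

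*Proof.* Tightness follows from (2.1), and admissibility passes to the limit. The associated functions $G_i^m$ converge to $G_i$ at every $x>0$ that is not an atom of any $\nu_j$. They are monotone with values in $[0,1]$, and $G_i(\infty)=1$. So for each $\delta>0$ and all large $m$,
$$G_i^m(x)\le G_i(x+\delta)+\delta,\qquad G_i(x)\le G_i^m(x+\delta)+\delta\qquad(x\ge0).$$
The concave majorants inherit these inequalities, and hence converge as claimed. Therefore (4.1) passes to the limit. ∎

*Proof of Theorem 3.1.* For $\sigma>0$, the payoffs are continuous and multilinear on the compact convex set $\prod_i\mathcal A(\mu_i)$. An equilibrium exists by the fixed point theorem of Glicksberg (1952). Lemma 4.2 now shows that $\mathcal E(\mu)$ is nonempty and compact. It also shows that $\mathcal E$ is upper semicontinuous.

If $V_i$ is the expected prize of agent $i$, then
$$V_i\le\int G_i\,d\nu_i\le\int\phi_i\,d\nu_i\le\int\phi_i\,d\mu_i .$$
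By Lemma 4.1, $\nu$ is an equilibrium exactly when all these inequalities are equalities. The first two equalities are (i) and (ii). For the third, write $\phi_i(x)=1-\int(z-x)^+(-\phi_i'')(dz)$. Then
$$\int\phi_i\,d(\mu_i-\nu_i)=\int(P_{\nu_i}-P_{\mu_i})(z)\,(-\phi_i'')(dz),$$
which vanishes exactly when (iii) holds. The last assertion follows from the remark after Lemma 4.1. ∎

## 5. Preliminaries

The following lemma is used in both halves of the dichotomy.

**Lemma 5.1.** *Let $\pi_1,\dots,\pi_n$ be finite measures on $[0,\infty)$, no two of which have an atom at the same point. Let $\Sigma_i$ be their supports, and put $T=\sup\bigcup_i\Sigma_i\le\infty$. Let $H_i$ be functions such that, for some constant $C$ and all $0\le x<x'$,*
$$C^{-1}\sum_{j\ne i}\pi_j((x,x'])\le H_i(x')-H_i(x)\le C\sum_{j\ne i}\pi_j((x,x']).$$
*Suppose that every positive $x\in\Sigma_i$ maximises $x'\mapsto H_i(x')-\lambda x'$ on $[0,\infty)$ for some $\lambda>0$, which may depend on $x$. Then every point of $(0,T)$ lies in at least two supports, and each $F_{\pi_i}$ is locally Lipschitz on $(0,\infty)$.*

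*Proof.* Let $0<x\in\Sigma_i$. Comparison with $x'<x$ shows that
$$\sum_{j\ne i}\pi_j((x',x])>0\qquad(x'<x).\tag{5.1}$$
Comparison with $0$ shows that $\lambda x$ is bounded by a constant. Comparison with $x'>x$ then gives
$$\pi_j((x,x'])\le C'(x'-x)/x\qquad(j\ne i,\ x'>x).\tag{5.2}$$

Suppose that $\pi_i$ has an atom at $x_0>0$. By (5.2), the other supports miss some interval $(x',x_0)$. The other measures have no atom at $x_0$, so this contradicts (5.1). Hence there are no atoms in $(0,\infty)$.

Now (5.1) shows that $\bigcup_i\Sigma_i$ has no gap in $(0,T)$, and that each positive point of one support lies in another. Thus (5.2) holds for every $j$ and every $x\in(0,T)$. ∎

## 6. Equally spaced prizes

*Proof of Theorem 3.2.* Here $G_i=(n-1)^{-1}\sum_{j\ne i}F_{\nu_j}$. Let $V(\pi,\nu)$ be the sum over $i$ of the expected prize from playing $\pi_i$ against $(\nu_j)_{j\ne i}$. Each pair of agents divides a prize of size $1/(n-1)$. Hence $V$ is affine in each argument, and
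$$V(\pi,\nu)+V(\nu,\pi)=n.$$
An admissible $\nu$ is an equilibrium exactly when $V(\pi,\nu)\le n/2$ for all admissible $\pi$. So $\mathcal E(\mu)$ is convex.

Let $\nu\in\mathcal E(\mu)$ and $\nu'\in\mathcal E(\mu')$. By Lemma 4.1,
$$\sum_i\int\phi_i\,d\mu_i'\ge V(\nu',\nu),\qquad\sum_i\int\phi_i'\,d\mu_i\ge V(\nu,\nu'),$$
where $\phi_i'$ is the majorant associated with $\nu'$. Together with (4.1), this gives
$$\sum_i\int(\phi_i'-\phi_i)\,d(\mu_i'-\mu_i)\le0.\tag{6.1}$$

By the theorem of Fort (1951), an upper semicontinuous correspondence with nonempty compact values, from a Polish space to a metric space, is lower semicontinuous at generic points. It is also generic that every $\mu_i$ has unbounded support. Fix a profile $\mu$ with both properties, and let $\nu,\tilde\nu\in\mathcal E(\mu)$.

*The functions $\phi_i$ and $\tilde\phi_i$ agree.* Fix $i$ and $y>0$, and form $\mu^t$ by replacing $\mu_i$ with $(1-t)\mu_i+t\delta_y$. By lower semicontinuity there are $\nu^t\in\mathcal E(\mu^t)$ converging to $\tilde\nu$ as $t\downarrow0$. Apply (6.1) to $\nu$ and $\nu^t$, divide by $t$, and use Lemma 4.2. This gives
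$$(\tilde\phi_i-\phi_i)(y)\le\int(\tilde\phi_i-\phi_i)\,d\mu_i .$$
Exchanging $\nu$ and $\tilde\nu$ gives equality. So $\tilde\phi_i-\phi_i$ is constant, and it vanishes at infinity.

*Each $\phi_i$ is strictly increasing.* Suppose not. Then $\phi_i$, and hence $G_i$, reaches $1$, so every rival $j$ has a target law with bounded support. Beyond this support $P_{\nu_j}-P_{\mu_j}$ is strictly increasing, and so is positive. By Theorem 3.1(iii), $\phi_j$ is eventually equal to $1$. Thus both $i$ and $j$ have a set of starting values, of positive probability, from which they win the first prize almost surely. This contradicts independence, since $R_2<1$.

*The laws agree.* By Theorem 3.1(i), no two target laws in an equilibrium share an atom. By Theorem 3.1(ii), each positive support point $x$ maximises $G_i(x')-\lambda x'$, where $\lambda>0$ is the right derivative of $\phi_i$ at $x$. So Lemma 5.1 applies to every equilibrium of $\mu$. We have $T=\infty$, because $G_i<1$.

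The average of $\nu$ and $\tilde\nu$ is an equilibrium with the same functions $\phi_i$. Let $\Sigma_i$ be its supports. On $\Sigma_i$ we have $(G_i+\tilde G_i)/2=\phi_i$, and hence $G_i=\tilde G_i$.

Put $\Delta_i=F_{\nu_i}-F_{\tilde\nu_i}$ and $\Delta=\sum_i\Delta_i$. These functions are locally Lipschitz on $(0,\infty)$. We have $\Delta_i=\Delta$ on $\Sigma_i$, and $\Delta_i$ is locally constant off $\Sigma_i$. Thus $\Delta_i'=\Delta'\mathbf 1_{\Sigma_i}$ almost everywhere. Sum over $i$ and recall that $\sum_i\mathbf 1_{\Sigma_i}\ge2$. We obtain $\Delta'=0$, and then $\Delta_i'=0$. Since $\Delta_i$ is right-continuous and vanishes at infinity, $\nu=\tilde\nu$. ∎

## 7. An auxiliary auction

### 7.1. Solving from the top

In this section $\{i,j,k\}=\{1,2,3\}$. Let $\kappa\neq0$ be small. Put $v=2$ if $\kappa>0$ and $v=1/2$ if $\kappa<0$, and define
$$\gamma_i(z)=z_j+z_k+\kappa z_jz_k,\qquad\lambda^0=(1+v,\,1+v,\,2).$$
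The Jacobian $M$ of $\gamma$ has zero diagonal and entries $M_{ij}=Y_k$, where $Y_k=1+\kappa z_k$.

Agent $i$ is represented by bidders $u\in[0,m_i]$, with masses $m_i$ to be chosen below. Bidder $u$ has marginal cost $\lambda_i(u)$, where $\lambda_i$ is a nondecreasing step function uniformly close to $\lambda_i^0$. The intervals on which $\lambda_i$ is constant are called *types*, and $\lambda_\theta$ is the cost of type $\theta$.

A *solution* assigns to each type $\theta$ a measure $\pi_\theta$ of bids on $[0,\infty)$, with mass equal to the length of $\theta$. Let $z_j(x)$ be the mass of the bids of agent $j$ in $(x,\infty)$. We require that:

(A1) for each type $\theta$ of agent $i$, the measure $\pi_\theta$ is concentrated on the minimisers of $\gamma_i(z(x))+\lambda_\theta x$;

(A2) no two agents have an atom at the same bid.

Consider the system for a continuous function $Z$ given by
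$$Z(0)=0,\qquad\frac{d}{dt}\gamma_i(Z(t))=\lambda_i(Z_i(t))\quad\text{while }Z_i(t)<m_i.\tag{7.1}$$
A coordinate that reaches $m_i$ stays there. The system is stopped at the first time $T$ at which two coordinates have done so.

Let $Z^0$ correspond to the constant costs $\lambda^0$. Choose $m_3$ and $m_2$ so that $Z^0_3$ reaches $m_3$ at time $1$ and $Z_2^0$ reaches $m_2$ at time $2$. Put $m_1=Z_1^0(2)+1$. In the limit $\kappa=0$, the velocity of $Z^0$ is $(1,1,v)$ on $(0,1)$ and $(1+v,1+v,0)$ on $(1,2)$.

For small $\kappa$ and step functions $\lambda$ near $\lambda^0$, monotone or not, every moving coordinate therefore has speed bounded away from zero. So (7.1) is a finite succession of smooth equations and has a unique solution. Coordinate 3 stops first and coordinate 2 second.

Give bidder $u$ of agent $i$ the bid $T-t$, where $t$ is the time at which $Z_i$ reaches $u$. Give her the bid $0$ if there is no such time. Let $\pi_\theta(\lambda)$ be the resulting measure of bids of type $\theta$.

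**Lemma 7.1.** *For small $\kappa$ and $\lambda$ near $\lambda^0$, any solution of the auction is given by $\pi_\theta=\pi_\theta(\lambda)$.*

*Proof.* Put $H_i(x)=-\gamma_i(z(x))$, and let $\Sigma_i$ be the support of the bids of agent $i$. The sets of minimisers in (A1) are closed and bounded, so Lemma 5.1 applies with $0<T<\infty$. At almost every $x\in\Sigma_i$, the derivative $H_i'(x)$ equals the cost of a type that bids there.

A point of $(0,T)\setminus\Sigma_i$ lies in both other supports, and $z_i'=0$ there. So almost everywhere on this set,
$$H_i'=(Y_jH_j'+Y_kH_k')/Y_i>\max\lambda_i,$$
because $\lambda_j^0+\lambda_k^0>\lambda_i^0$. Hence no point of $\Sigma_i$ is the left endpoint of an interval in $(0,T)\setminus\Sigma_i$, since a slightly higher bid would then be better. It follows that $\Sigma_i$ is an interval with right endpoint $T$.

Adding the optimality inequalities of two types shows that the type with the lower cost bids weakly higher. Thus $H_i'(x)=\lambda_i(z_i(x))$ almost everywhere on $\Sigma_i$, and $Z(t)=z(T-t)$ satisfies (7.1). Before time $T$, at least two coordinates are below $m_i$, by Lemma 5.1. At time $T$, at most one is, by (A2) at the bid $0$. ∎

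The sum of the bids of bidders $[0,u]$ of agent $i$, and the total loss of agent 3, are
$$S_i(u)=\int_0^T\min(Z_i(t),u)\,dt,\qquad\Lambda=\int_0^T\gamma_3(Z)\,dZ_3 .$$

### 7.2. Linearisation

A *knot* is a pair $(i,t)$ with $0<t<1$. It divides the bidders of agent $i$ at $u=Z_i^0(t)$. For a finite set $\mathcal K$ of knots, let $\mathcal V(\mathcal K)$ be the space of triples $\eta$ of step functions that jump only at these points. It has dimension $|\mathcal K|+3$.

For $\eta\in\mathcal V(\mathcal K)$ and $0\le t\le2$, put
$$\psi_i(t)=\tau\lambda_i^0+\int_0^t\eta_i(Z_i^0(s))\,ds,$$
where $\tau$ is chosen so that $\psi_1(2)=0$. Evaluate $M$ and $Y$ along $Z^0$, and define
$$\zeta=M^{-1}\psi\ \text{ on }(0,1),\qquad\zeta=(\psi_2,\psi_1,0)/Y_3\ \text{ on }(1,2),\qquad D_i(t)=\int_0^t\zeta_i .$$

**Lemma 7.2.** *Replace $\lambda^0$ by $\lambda^0+\eta$, where $\eta\in\mathcal V(\mathcal K)$. Up to errors of order $|\eta|^2$:*

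*(a) for fixed $t\in(0,1)$, the quantity $S_i(Z_i^0(t))$ changes by $D_i(t)$;*

*(b) $S_i(m_i)$ changes by $D_i(2)$;*

*(c) $\Lambda$ changes by $\int_0^1\psi_3\,dZ_3^0-\lambda_3^0D_3(2)$.*

*Proof.* While coordinate $i$ moves, $\gamma_i(Z(t))=\lambda_i^0t+O(|\eta|)$. In each of the two phases, these values determine $Z$ smoothly. So $Z-Z^0=O(|\eta|)$, and the phases end at times $1+O(|\eta|)$ and $2+O(|\eta|)$.

The speeds are bounded below, so $\eta_i(Z_i(s))=\eta_i(Z_i^0(s))$ outside a set of times of measure $O(|\eta|)$. Hence, while coordinate $i$ moves,
$$\gamma_i(Z(t))=\lambda_i^0(t-\tau)+\psi_i(t)+O(|\eta|^2).\tag{7.2}$$
At time $T$, the value of $\gamma_1$ is $m_2+m_3+\kappa m_2m_3=2\lambda_1^0$. Therefore $T=2+\tau+O(|\eta|^2)$.

Inverting (7.2) gives
$$Z-Z^0=\zeta-\tau\dot Z^0+O(|\eta|^2),$$
except within $O(|\eta|)$ of the times $1$ and $2$. For $u=Z_i^0(t)$, the change in $S_i(u)$ is
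$$\int_0^t(Z_i-Z_i^0)+\tau Z_i^0(t)+O(|\eta|^2).$$
This proves (a). The same formula with $t=2$ proves (b). For (c), integrate (7.2) against $dZ_3$ and use $\int_0^Tt\,dZ_3=m_3T-S_3(m_3)$. ∎

Call $\eta$ *neutral for $\mathcal K$* if $D(2)=0$ and $D_i(t)=0$ for all $(i,t)\in\mathcal K$. This means that, to first order, $\eta$ changes the mean bid of none of the intervals of bidders defined by $\mathcal K$.

### 7.3. A response in the wrong direction

One expects that lowering the cost of the upper part of a type, relative to its lower part, will shift expenditure to the upper part. The next result shows that the opposite can happen when all other expenditures are held fixed.

**Proposition 7.3.** *For every sufficiently small $\kappa\ne0$, there are a finite set $\mathcal K$ of knots, a further knot $(1,t^*)$, and an element $\eta^*$ of $\mathcal V(\mathcal K^*)$, where $\mathcal K^*=\mathcal K\cup\{(1,t^*)\}$, such that:*

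*(a) the only element of $\mathcal V(\mathcal K)$ that is neutral for $\mathcal K$ is $0$;*

*(b) $\eta^*$ is neutral for $\mathcal K$, jumps upwards at the new knot, and has $D^*_1(t^*)<0$;*

*(c) $\int_0^1\psi^*_3\,dZ_3^0\ne0$.*

*Here $\psi^*$ and $D^*$ are the functions associated with $\eta^*$.*

*Proof.* The map $\eta\mapsto\psi$ identifies $\mathcal V(\mathcal K)$ with the continuous piecewise affine triples that have kinks only at the knots and satisfy $\psi(0)\in\mathbb R\lambda^0$ and $\psi_1(2)=0$. A jump of $\eta_i$ is a change in the slope of $\psi_i$. On $[0,1)$ put
$$w_i=\frac{\psi_i}{Y_jY_k},\qquad\xi_i=\frac{\zeta_i}{Y_i},\qquad\text{so that}\quad w_i=\xi_j+\xi_k .$$
We call $w$ the *state*.

We shall cut $[0,2]$ into *cells* and give all three agents a knot at every cut. Neutrality then requires $\int\zeta=0$ over each cell, together with one condition for each knot inside a cell. We solve these conditions cell by cell from $t=0$, and impose $\psi_1(2)=0$ last.

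In each cell the unknown slopes satisfy a square linear system. After the cell is rescaled to unit length, the coefficients depend continuously on its position and length. For cells in $[0,1)$ this includes length zero, where $Y$ is constant. We call this the *short limit*.

*Step 1: reflections.* An *$i$-cell* has one interior knot, which belongs to agent $i$ and lies at the midpoint. In the short limit, $w_j$ and $w_k$ are affine with integral zero, so their final values are minus their initial values. The function $\xi_i=(w_j+w_k-w_i)/2$ is affine with integral zero on each half, so its final value equals its initial value. Thus the system is nonsingular, and it maps the entry state $w$ to $-\rho_iw$, where
$$\rho_i\ \text{ replaces }w_i\text{ by }2(w_j+w_k)-w_i\ \text{ and fixes }w_j,w_k .$$

Start from $(a,a,c)$ and apply $\rho_1,\rho_2,\rho_1,\dots$ in turn. By induction, the result after an even number $L$ of steps is
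$$(a_L,\,a_{L+1},\,c),\qquad a_L=a+L(L-1)c.\tag{7.3}$$
One more application of $\rho_1$ gives $(a_{L+2},a_{L+1},c)$.

*Step 2: a cell of positive length.* Take the cell $[0,\varepsilon]$, with no interior knot and entry state $(1,1,4)$. The system is nonsingular for small $\varepsilon$. Since $Y_1=Y_2$, we have $\psi_1=\psi_2$, and the conditions become
$$\int_0^\varepsilon\frac{\psi_3}{Y_1}\,dt=0,\qquad\int_0^\varepsilon\Big(\frac{2\psi_1}{Y_1}-\frac{Y_3\psi_3}{Y_1^2}\Big)dt=0 .$$
Here $Y_1=1+\kappa t+O(t^2)$ and $Y_3=1+v\kappa t+O(t^2)$. Solving for the two affine functions gives, up to $O(\varepsilon^2)$,
$$-\psi_1(\varepsilon)=1+\tfrac13(2v-1)\kappa\varepsilon,\qquad-\psi_3(\varepsilon)=4+\tfrac43\kappa\varepsilon .$$
To the same order,
$$-w_1(\varepsilon)=-w_2(\varepsilon)=1-\tfrac13(4+v)\kappa\varepsilon,\qquad-w_3(\varepsilon)=4-\tfrac{20}3\kappa\varepsilon .$$
Hence $-\rho_3w(\varepsilon)=(a,a,-d)$, where
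$$a=1+O(\varepsilon),\qquad d=\tfrac43(v-1)\kappa\varepsilon+O(\varepsilon^2).\tag{7.4}$$
Our choice of $v$ makes $d>0$ for small $\varepsilon$. This is the only place where we use $\kappa\ne0$.

*Step 3: the final cell.* Take the cell $[t_0,2]$, with no interior knot and entry state $w$. Suppose first that $\kappa=t_0=0$. The condition $D_3(2)=0$ reads $\int_0^1\psi_3=\int_0^1(\psi_1+\psi_2)$. The other two conditions then reduce to $\int_0^2\psi_1=\int_0^2\psi_2=0$. So the system is nonsingular, and $\psi_i(t)=w_i(1-t)$ for $i=1,2$.

It follows that, for small $\kappa$ and $t_0$,
$$-\psi_1(2)=E(w),\qquad\int_{t_0}^1\psi_3\,dZ_3^0=Q(w),$$
where the linear forms $E$ and $Q$ depend continuously on $(\kappa,t_0)$ for each value of $v$. At $\kappa=t_0=0$ they are $E(w)=w_1$ and $Q(w)=v(w_1+w_2)/2$.

Fix $\kappa$ so small that, for $t_0=0$, we have $E(3,1,0)>0>E(-1,1,0)$, and $Q$ is positive at the zero of $E$ on the segment joining these two points.

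*Step 4: choice of $\varepsilon$.* By (7.4), for every large even $L$ we can choose a small $\varepsilon$ with $a/d=L(L+2)$. Then $\varepsilon=O(L^{-2})$ and $Ld\sim1/L$. By (7.3), $L$ alternating reflections take $(a,a,-d)$ to
$$w'=d\,(3L,\,L,\,-1),\qquad\text{and}\qquad\rho_1w'=d\,(-L-2,\,L,\,-1).$$

Take $t_0=\varepsilon$. For large $L$ we have $E(w')>0>E(\rho_1w')$. Let $w''$ be the zero of $E$ on the segment between these two states. Then $Q(w'')$ is at least a positive constant times $1/L$. In the cell of Step 2, on the other hand, $\int_0^\varepsilon\psi_3\,dZ_3^0=O(L^{-2})$. Fix $L$ so large that $Q(w'')$ exceeds the absolute value of this integral.

*Step 5: assembly.* Let $N$ be even. Define $\mathcal K$ by the following cells, in order:

- $N$ cells that are alternately 1-cells and 2-cells, followed by a 3-cell;
- a cell of length $\varepsilon$ with no interior knot;
- a 3-cell, followed by $L$ cells that are alternately 1-cells and 2-cells;
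- a *test cell* with no interior knot, whose midpoint is $t^*$;
- the final cell.

The $i$-cells and the test cell all have length $\delta$. We let $\delta\to0$ and then $N\to\infty$.

The initial state is a multiple of $\lambda^0$. By (7.3), the first $N$ reflections send $\lambda^0/(2N^2)$ to a state that tends to $(1,1,0)$. Also $\rho_3(1,1,0)=(1,1,4)$. So in the limit, up to a nonzero scalar, the test cell is entered in state $w'$.

Without a kink, the test cell is left in state $-w'$. Since $E(w')\neq0$, the condition $\psi_1(2)=0$ forces the initial state to vanish. This gives (a).

Now allow a kink in $\psi_1$ at $t^*$, with no condition on $D_1(t^*)$. In the short limit, $w_2$ and $w_3$ change sign across the test cell as before. At the start, middle and end of the cell, $\xi_1$ takes the values
$$\xi^-,\qquad-\tfrac12(\xi^-+\xi^+),\qquad\xi^+ .$$
Here $\xi^-\ne0$ is determined by $w'$, and $\xi^+$ is free.

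The exit state is affine in $\xi^+$. It equals $-w'$ when $\xi^+=-\xi^-$, and $-\rho_1w'$ when $\xi^+=\xi^-$. Hence $\psi_1(2)=0$ for exactly one value of $\xi^+$. This value satisfies $|\xi^+|<|\xi^-|$, and its exit state is $-w''$.

The change in the slope of $\psi_1$ is a positive multiple of $-(\xi^-+\xi^+)$, and $D_1(t^*)$ is a positive multiple of $\xi^--\xi^+$. Their product is negative. After changing the overall sign if necessary, we obtain (b).

For fixed $N$, the cells of length $\delta$ contribute $O(\delta)$ to the integral in (c). So (c) follows from Step 4.

All the linear systems used are nonsingular in the limit, and all the inequalities are strict. The conclusions therefore hold when $N$ is large and $\delta$ is then taken small. ∎

### 7.4. Two systems of costs for the same budgets

Write $\mathcal K^A=\mathcal K$ and $\mathcal K^B=\mathcal K^*$. For $\omega\in\{A,B\}$, the *$\omega$-types* are the intervals of bidders defined by $\mathcal K^\omega$. One $A$-type is the union of two $B$-types, and the other types coincide.

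For $\lambda\in\lambda^0+\mathcal V(\mathcal K^\omega)$, let $e^\omega(\lambda)$ be the vector of mean bids of the $\omega$-types. By Lemma 7.2,
$$e^\omega(\lambda^0+\eta)=e^\omega(\lambda^0)+\mathcal J^\omega\eta+O(|\eta|^2)$$
for a square matrix $\mathcal J^\omega$. Proposition 7.3(a) says that $\mathcal J^A$ is invertible. It also shows that any element of $\mathcal V(\mathcal K^*)$ that is neutral for $\mathcal K$ is a multiple of $\eta^*$. Since $D_1^*(t^*)\neq0$, the matrix $\mathcal J^B$ is invertible too.

Choose $\eta^A\in\mathcal V(\mathcal K)$ with upward jumps at all its knots, so large that $\eta^B=\eta^A+\eta^*$ jumps upwards at every knot of $\mathcal K^*$. Let $s>0$ be small.

Let $\chi_i$ be the measure with one atom for each $B$-type of agent $i$. The atom has the mass of the type, and sits at its mean bid under the costs $\lambda^0+s\eta^B$. For each $i$, these locations are distinct and positive.

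For an $\omega$-type $\theta$, let $\chi_\theta$ be the corresponding part of $\chi_i$. It consists of one atom, or of two atoms for the merged $A$-type. Put $b^\omega=(\bar\chi_\theta)_\theta$. Let $C^\omega$ be the closed ball in $\lambda^0+\mathcal V(\mathcal K^\omega)$ with centre $\lambda^0+s\eta^\omega$ and radius $s^{3/2}$.

**Proposition 7.4.** *For small $s$, the sets $\Lambda(C^A)$ and $\Lambda(C^B)$ lie in disjoint compact intervals. Moreover, for $\omega\in\{A,B\}$ and every $\lambda\in C^\omega$:*

*(a) $\lambda$ jumps upwards at every knot of $\mathcal K^\omega$;*

*(b) $\lambda-(\mathcal J^\omega)^{-1}(e^\omega(\lambda)-b^\omega)$ lies in the interior of $C^\omega$;*

*(c) for every $\omega$-type $\theta$, we have $P_{\pi_\theta(\lambda)}>P_{\chi_\theta}$ on the convex hull of the support of $\chi_\theta$.*

*Proof.* By Lemma 7.2, the values of $\Lambda$ on the two balls differ by $s\int_0^1\psi_3^*dZ_3^0+O(s^{3/2})$. This proves the first claim. Part (a) is clear.

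Since $\eta^*$ is neutral for $\mathcal K$, we have $b^\omega=e^\omega(\lambda^0)+s\mathcal J^\omega\eta^\omega+O(s^2)$ for both values of $\omega$. So the point in (b) is $\lambda^0+s\eta^\omega+O(s^2)$.

If $\chi_\theta$ is a single atom, then (c) holds for small $s$ because $\pi_\theta(\lambda^0)$ is not a point mass.

For the merged type, let the lower atom have mass $m$ and location $b$. Between the two atoms, $P_{\chi_\theta}(x)=m(x-b)$. By Lemma 7.2, the lowest mass $m$ of the bids in $\pi_\theta(\lambda)$ has sum
$$mb+sD_1^*(t^*)+O(s^{3/2})<mb .$$
Hence $P_{\pi_\theta(\lambda)}(x)>m(x-b)$ for every $x$. ∎

## 8. Prizes that are not equally spaced

### 8.1. Patterns and their copies

For $0<p<1$, let $\alpha$ and $\beta$ be the derivatives $\partial_2g_1$ and $\partial_2\partial_3g_1$ at $(p,\dots,p)$. Then
$$\alpha=\mathbb E[R_{1+B}-R_{2+B}]>0,\qquad\beta=\mathbb E[R_{1+B'}-2R_{2+B'}+R_{3+B'}],$$
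where $B\sim\mathrm{Bin}(n-2,1-p)$ and $B'\sim\mathrm{Bin}(n-3,1-p)$.

The prizes are not equally spaced, and the Bernstein polynomials are linearly independent. So $\beta$ is a nonzero polynomial in $p$, and there are arbitrarily small $p$ with $\beta\ne0$.

Fix such a $p$. Choose $h>0$ so small that Section 7 applies with $\kappa=-h\beta/\alpha$, and $hm_i<p/4$ for each $i$. For $i\le3$,
$$g_i(p-hz_1,\,p-hz_2,\,p-hz_3,\,p,\dots,p)=g_i(p,\dots,p)-\alpha h\,\gamma_i(z).\tag{8.1}$$
Fix the objects of Section 7.4, and put $m_i=0$ and $\chi_i=0$ for $i\ge4$. We call these data a *pattern* at level $p$.

Let $\varepsilon$ be small. A profile $\mu$ contains an *$\varepsilon$-copy* of the pattern at scale $r>0$ if, after all values are divided by $r$, the following hold for every $i$ and every atom $b$ of $\chi_i$:
$$\begin{aligned}\mu_i((0,\varepsilon))&>(1-\varepsilon)(p-hm_i),\\ \mu_i((b-\varepsilon,b+\varepsilon))&>(1-\varepsilon)\,h\,\chi_i(\{b\}),\\ \mu_i((1/\varepsilon,\infty))&>(1-\varepsilon)(1-p).\end{aligned}\tag{8.2}$$
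This is an open condition on $\mu$.

Starting values in these three kinds of interval are called *low*, *middle* and *high*. The remaining values have $\mu_i$-measure less than $\varepsilon$. For an $\omega$-type $\theta$ of agent $i$, let $\mu_\theta$ be the restriction of $\mu_i$ to the intervals around the atoms of $\chi_\theta$. Rescaling does not change the contest, apart from the size of the noise, so for now we take $r=1$.

Fix $\omega$, $\lambda\in C^\omega$ and $\sigma>0$. A *trial profile* is a choice of a probability kernel for each agent, not necessarily a plan, with the following properties in the $\sigma$-contest.

(T1) For each $\omega$-type $\theta$ of agent $i$, the image $\nu_\theta$ of $\mu_\theta$ is concentrated on the maximisers of $G_i^\sigma(x)-\alpha h\lambda_\theta x$.

(T2) Each agent $i$ uses a best response for every low or high starting value, except on a set of $\mu_i$-measure at most $\varepsilon$.

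Since $\lambda_\theta\ge1$, the maximisers in (T1) lie in $[0,1/(\alpha h)]$. Let $\Pi_\theta=\int G_i^\sigma d\nu_\theta$ be the expected prize collected by type $\theta$.

**Lemma 8.1.** *Consider a sequence of $\varepsilon$-copies and trial profiles along which $\varepsilon,\sigma\to0$ and the costs converge to some $\lambda\in C^\omega$. Then $\nu_\theta\to h\pi_\theta(\lambda)$ for every $\theta$. The sum of $\Pi_\theta$ over the types of agent 3 converges to*
$$hm_3\,g_3(p,\dots,p)-\alpha h^2\Lambda(\lambda).\tag{8.3}$$

*Proof.* Passing to a subsequence, suppose that $\nu_\theta\to h\pi_\theta$ for every $\theta$. Define $z$ from the measures $\pi_\theta$, and let $\hat G_i(x)$ be the expression (8.1) evaluated at $z(x)$.

By Markov's inequality, the stopped values of low agents tend to zero in probability. So $\liminf G_i^\sigma(x)\ge\hat G_i(x)$ for every $x>0$ that is not an atom of any $\pi_\theta$. By (T1) and the right-continuity of $\hat G_i$,
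$$\liminf\Pi_\theta\ge h\int\hat G_i\,d\pi_\theta+h\,\mathrm{reg}_\theta,\tag{8.4}$$
where
$$\mathrm{reg}_\theta=\int\Big[\sup_{x'\ge0}\big(\hat G_i(x')-\alpha h\lambda_\theta x'\big)-\big(\hat G_i(x)-\alpha h\lambda_\theta x\big)\Big]\pi_\theta(dx)\ge0 .$$

Let $N_H$ and $N_M$ be the numbers of high and middle agents. Below, their law is the limiting one, in which agent $i$ is independently high, middle or low with probabilities $1-p$, $hm_i$ and $p-hm_i$.

A high agent can replace her stopped value $X$ by $BX+\varepsilon^{-1/2}$, where $B$ is an independent Bernoulli variable with mean $1-\sqrt\varepsilon$. This is feasible because her starting value exceeds $1/\varepsilon$. With probability $1-o(1)$, she then beats every low or middle rival, and every high rival whom she beat before.

By (T2), the high agents therefore collect at least $\mathbb E\sum_{k\le N_H}R_k-o(1)$ in total. The high and middle agents together collect at most $\mathbb E\sum_{k\le N_H+N_M}R_k+o(1)$. Hence
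$$\limsup\sum_\theta\Pi_\theta\le\mathbb E\sum_{N_H<k\le N_H+N_M}R_k.\tag{8.5}$$

Now consider $\sum_\theta h\int\hat G_i\,d\pi_\theta$. This is the expected total prize of the middle agents when they are placed below the high agents and above the low agents, are ranked among themselves by their bids, and are each credited with winning all ties. It is therefore at least the right side of (8.5).

It is strictly larger if two agents share an atom. Indeed, choose $k$ with $R_k>R_{k+1}$. With positive probability the two agents tie, exactly $k-1$ of the others are high, and the rest are low. The two are then credited with $2R_k>R_k+R_{k+1}$.

Comparing (8.4) with (8.5), we find that no atom is shared, that every $\mathrm{reg}_\theta$ is zero, and that $\Pi_\theta\to h\int\hat G_i\,d\pi_\theta$. So (A1) and (A2) hold. Lemma 7.1 gives $\pi_\theta=\pi_\theta(\lambda)$, and (8.3) follows from (8.1). Every subsequential limit is the same, which completes the proof. ∎

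**Corollary 8.2.** *There are $\varepsilon_0>0$ and disjoint compact intervals $I^A,I^B$, depending only on the pattern, such that every trial profile with $\varepsilon,\sigma\le\varepsilon_0$ has the following properties. Put $\hat e=(\bar\nu_\theta)_\theta$ and $\hat b=(\bar\mu_\theta)_\theta$.*

*(a) The point $\lambda-(\mathcal J^\omega)^{-1}(\hat e-\hat b)$ lies in the interior of $C^\omega$.*

*(b) If $\hat e=\hat b$, then each $\nu_\theta$ belongs to $\mathcal A(\mu_\theta)$ and is optimal in that set.*

*(c) The sum of $\Pi_\theta$ over the types of agent 3 lies in $I^\omega$.*

*Proof.* By Proposition 7.4, we can choose disjoint compact intervals $I^\omega$ that contain the values (8.3), for $\lambda\in C^\omega$, in their interiors.

If no $\varepsilon_0$ worked, there would be a sequence of counterexamples with $\varepsilon,\sigma\to0$. By compactness we may assume that $\omega$ is fixed and that the costs converge. Along this sequence $\mu_\theta\to h\chi_\theta$, and Lemma 8.1 applies. All the measures involved have uniformly bounded supports, so their means converge. Thus (a) and (c) eventually hold.

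The functions $P_{\nu_\theta}$ and $P_{\mu_\theta}$ converge locally uniformly. By Proposition 7.4(c), eventually $P_{\nu_\theta}>P_{\mu_\theta}$ on an interval containing the support of $\mu_\theta$. To the left of this interval, $P_{\mu_\theta}=0$. To the right, if $\hat e=\hat b$, Jensen's inequality gives
$$P_{\mu_\theta}(x)=|\mu_\theta|(x-\bar\mu_\theta)\le P_{\nu_\theta}(x).$$
So $\nu_\theta$ is admissible. By (T1), it is optimal among all measures with the same mass and no larger mean, and these include $\mathcal A(\mu_\theta)$. Thus (b) eventually holds too, which is a contradiction. ∎

### 8.2. Several copies at once

Choose successively a pattern at level $p_l$ and a number $\varepsilon_l>0$, for $l=1,2,\dots$. We require that $\varepsilon_l$ is at most the threshold of Corollary 8.2 for pattern $l$, and that
$$2p_{l+1}<\varepsilon_l<\min(p_l/2,\,1/4).$$
Let $\mathcal U_l$ be the open set of profiles that contain an $\varepsilon_l$-copy of pattern $l$ at some scale.

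By (8.2), a middle value $y$ of agent $i$ in such a copy satisfies $\mu_i((0,y))>p_l/2$ and $\mu_i((0,y])<2p_l$. So the middle values of copies of different patterns are disjoint. Moreover, those of all patterns after the $l$th have total $\mu_i$-measure less than $\varepsilon_l$.

Given a copy of pattern $l$ and an equilibrium $\nu$, let $W_l(\nu)$ be the integral of $\phi_3$ with respect to $\mu_3$ over the middle values of agent 3 in that copy. By Lemma 4.2, $W_l$ is continuous on $\mathcal E(\mu)$.

**Proposition 8.3.** *Let $\mu\in\mathcal U_l$ for all $l$ in some index set, and fix one copy for each such $l$. For every choice of $\omega_l\in\{A,B\}$, there is $\nu\in\mathcal E(\mu)$ with $W_l(\nu)\in I_l^{\omega_l}$ for all $l$ in the index set.*

*Proof.* Since $\mathcal E(\mu)$ is compact and each $W_l$ is continuous, it suffices to treat a finite index set. Let $r_l$ be the scales, and fix $0<\sigma\le\min_lr_l\varepsilon_l$. Let $\mu_i'$ be what remains of $\mu_i$ when all middle values are removed.

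Consider the compact convex set whose points consist of:

- a measure $\nu_i'\in\mathcal A(\mu_i')$ for each agent;
- for each copy $l$ and each $\omega_l$-type $\theta$, a measure $\nu_\theta$ of mass $|\mu_\theta|$ on $[0,r_l/(\alpha_lh_l)]$;
- a cost vector $\lambda^l\in C_l^{\omega_l}$ for each copy.

Adding the measures of each agent gives a profile of probability laws, and hence functions $G_i^\sigma$. Define a correspondence on this set as follows.

- Replace $\nu_i'$ by the maximisers of $\int G_i^\sigma d\nu_i'$.
- Replace $\nu_\theta$ by the maximisers of $\int(G_i^\sigma(x)-\alpha_lh_l\lambda_\theta^l\,x/r_l)\,\nu_\theta(dx)$.
- Replace $\lambda^l$ by the point of $C_l^{\omega_l}$ nearest to $\lambda^l-(\mathcal J_l^{\omega_l})^{-1}(\hat e^l-\hat b^l)$, where the means are measured in units of $r_l$.

This correspondence has a closed graph and nonempty convex values. By Glicksberg's theorem it has a fixed point.

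We examine the copies in increasing order of $l$. Suppose that, for all earlier copies, each $\nu_\theta$ is admissible and optimal for $\mu_\theta$. Then the fixed point is a trial profile for copy $l$. The exceptional set in (T2) consists of the middle values of later copies.

By Corollary 8.2(a), the projection onto $C_l^{\omega_l}$ does not move its argument. The fixed point equation therefore gives $\hat e^l=\hat b^l$. By Corollary 8.2(b), the measures $\nu_\theta$ of copy $l$ are admissible and optimal, and the induction continues.

Thus every agent uses a best response for almost every starting value, and we have an equilibrium of the $\sigma$-contest. By Corollary 8.2(c), the integral of $\phi_3^\sigma$ over the middle values of copy $l$ lies in $I_l^{\omega_l}$. Let $\sigma\to0$ along a subsequence and apply Lemma 4.2. ∎

### 8.3. Proof of Theorem 3.3

*Parts (i) and (ii).* Let $\mu$ be arbitrary, and consider pattern $l$. For each $i$, add to $(1-p_l)\mu_i$ the image under $x\mapsto rx$ of the measure
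$$h\chi_i+(p_l-hm_i)\,\delta_{\varepsilon_l/2}.$$
For small $r$, the resulting profile belongs to $\mathcal U_l$. Each of its laws is within total variation distance $p_l$ of $\mu_i$. Since $p_l\to0$, the open set $\bigcup_{l\ge l_0}\mathcal U_l$ is dense for every $l_0$.

Hence a generic $\mu$ belongs to infinitely many of the sets $\mathcal U_l$. Proposition 8.3 then gives an equilibrium for each infinite sequence of letters $A$ and $B$. Different sequences give different values of some $W_l$, so these equilibria are pairwise payoff-distinct. This proves (ii).

The profiles that belong to at least $N$ of the sets $\mathcal U_l$ form an open set. It is dense because it contains the generic set just described. Each of its elements has at least $2^N$ pairwise payoff-distinct equilibria. This proves (i).

*Part (iii).* Use the first pattern at scale $1$. Let $\mathcal O_\varepsilon$ be the set of profiles that satisfy (8.2) when the low and high intervals of agent $i$ are replaced by
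$$(\varepsilon^{2i+1},\varepsilon^{2i})\qquad\text{and}\qquad(\varepsilon^{-2i},\varepsilon^{-2i-1}).$$
For small $\varepsilon$, this is a nonempty open subset of $\mathcal U_1$.

Apart from a set of measure less than $\varepsilon$, starting values now lie in $2n+1$ ranges: $n$ low ranges, one common middle range and $n$ high ranges. If a range has lower endpoint $a$, then all lower ranges lie below $C\varepsilon a$, for a constant $C$.

Take any equilibrium. An agent who starts in the range with lower endpoint $a$ may replace her stopped value $X$ by $BX+\sqrt\varepsilon\,a$, with $B$ as in the proof of Lemma 8.1. By Markov's inequality, with probability $1-o(1)$ she then beats every rival from a lower range. She also beats every rival from her own range whom she beat before.

So the total expected prize of each range is at least what it would be if agents were ranked first by range, less $o(1)$. These lower bounds sum to $\sum_kR_k-o(1)$. Hence each of them is attained up to $o(1)$.

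Each low or high range belongs to a single agent. It follows that the expected prize of agent 3 is
$$c+W_1(\nu)+o(1)\qquad(\varepsilon\to0),$$
where $c$ is a constant. The error is uniform over $\mu\in\mathcal O_\varepsilon$ and $\nu\in\mathcal E(\mu)$.

By Proposition 8.3, each such $\mu$ has one equilibrium with $W_1\in I_1^A$ and another with $W_1\in I_1^B$. These intervals are a positive distance apart. So, for small $\varepsilon$, the two equilibria give agent 3 different expected prizes. ∎
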